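# The Optimal Size of Multi-Objective Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective sample of a weighted data set supports an estimate of $\sum_x m_xf_x$, with relative error $\epsilon$, for each function $f$ in a family $F$. The standard construction includes keys independently and uses up to $h/\epsilon^2$ of them, where $h$ is the multi-objective overhead.

We determine, for every family of nonnegative functions, the smallest worst-case size of such a sample up to an absolute constant factor. The answer is given by a Kolmogorov width of the vectors of pps probabilities. It is attained by a sample with nonnegative weights and unbiased, concentrated estimates. The same quantity is a lower bound on the number of bits in any sketch, so small sketches always imply small samples.

We evaluate the bound in three domains. For sums of positive semidefinite forms in $d$ variables, $O(d/\epsilon)$ terms suffice. In particular, every graph on $d$ vertices has a spectral sketch that is a subgraph with $O(d/\epsilon)$ edges, with no logarithmic factors. For cuts of hypergraphs of fixed rank $r$, the size is $O(d/\epsilon^{2-1/\lfloor r/2\rfloor})$. For $k$-median and $k$-means costs in any metric space, it is $O(k+1/\epsilon^2)$. We prove matching lower bounds in all three domains.

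## 1 Introduction

A weighted sample is a convenient summary because it has the same form as the data. Any sum that can be evaluated on the data can be evaluated on the sample. We ask how small the sample can be when it must serve many sums, and whether a summary of another form can do better.

A *data set* $m$ is a finite set of keys from a universe $\mathcal X$, with importance weights $m_x>0$. An *objective* is a function $f:\mathcal X\to[0,\infty)$, and its statistic is
$$\mathsf{sum}(f;m)=\sum_x m_xf_x .$$
Given a family $F$ of objectives, we seek a random $\hat m$, supported on few keys of $m$, such that $\mathsf{sum}(f;\hat m)$ estimates $\mathsf{sum}(f;m)$ well for each $f\in F$. This is the ForEach guarantee. The stronger ForAll guarantee asks that all estimates be accurate at once.

The multi-objective samples of Cohen, Kaplan, and Sen [9] and Cohen [7] are built from the *base pps vectors* (probability proportional to size)
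$$p(f;m)_x=\frac{m_xf_x}{\mathsf{sum}(f;m)} .$$
We set $p(f;m)=0$ when the sum vanishes. The *overhead*, also called total sensitivity [15], is $h=\sum_x\sup_{f\in F}p(f;m)_x$. Independent sampling gives a coefficient of variation (CV) of $\epsilon$ with at most $h/\epsilon^2$ keys in expectation.

Cohen [7] shows that these inclusion probabilities are necessary, up to a factor of two, if the sample must also estimate sums over all *segments* (subsets of keys). Her argument uses segments that consist of one key. It does not apply to sums over the whole data set, such as a clustering cost or the loss of a model.

**Example 1.1.** Let the keys be the edges of the complete graph on $d$ vertices, with unit weights, and let the objectives be the cuts. If edges are sampled independently with probabilities $p_e$, the cut around a vertex $u$ has squared CV
$$\frac{1}{(d-1)^2}\sum_{e\ni u}\Big(\frac1{p_e}-1\Big)\ \ge\ \frac{1}{\sum_{e\ni u}p_e}-\frac1{d-1}.$$
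For $\epsilon^2\ge1/(d-1)$, every choice of probabilities therefore needs $\Omega(d/\epsilon^2)$ edges. Yet there are cut sketches of $\tilde O(d/\epsilon)$ bits [1].

In this paper we identify the quantity that governs the optimal size. For a data set $m$ with $n$ keys, define its *width*
$$\mathrm{wd}(m)=\min_{\dim E\le n/2}\ \sup_{f\in F}\ \mathrm{dist}\big(p(f;m),E\big),$$
where $E$ ranges over linear subspaces of $\mathbb R^n$ and distance is Euclidean. The *critical size* $\kappa(F,\epsilon)$ is the supremum of the number of keys in a data set whose width exceeds $\epsilon$. We assume that some objective is nonzero, so $\kappa\ge1$ for $\epsilon<1$.

A *scheme of size $b$* is a randomized procedure of either of two kinds:

- It keeps at most $b$ keys of $m$, with arbitrary real weights $\hat m$, and answers $\mathsf{sum}(f;\hat m)$.
- It keeps at most $b$ bits and decodes them arbitrarily, with shared randomness for free.

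The scheme has *error $\epsilon$* on $m$ if, for each $f\in F$, its answer lies in $(1\pm\epsilon)\,\mathsf{sum}(f;m)$ with probability at least $2/3$.

**Theorem 1.2.** There are absolute constants $\epsilon_0>0$ and $C$ such that the following holds for every family $F$ and every $0<\epsilon\le\epsilon_0$. Write $\kappa=\kappa(F,\epsilon)$.

**(a)** If $\kappa<\infty$, every data set $m$ has a random sample $\hat m\ge0$ with at most $C\kappa$ keys and $\mathsf E[\hat m]=m$. For each $f\in F$, the estimate has CV at most $\epsilon$, and for $0<\delta\le1$,
$$\Pr\big[\,|\mathsf{sum}(f;\hat m)-\mathsf{sum}(f;m)|>\delta\,\mathsf{sum}(f;m)\big]\le2e^{-\delta^2/\epsilon^2}.$$

**(b)** For every positive integer $b<\kappa/C$ there is a data set $m^0$ such that no scheme of size $b$ has error $\epsilon$ on all data sets $m$ with $m^0\le m\le2m^0$.

Thus biased estimates and negative weights can save at most a constant factor. Moreover, suppose $F$ has sketches of $b$ bits, even ones that are told every weight to within a factor of two. Then $F$ has unbiased samples of $O(b)$ keys. A sample of $s$ keys from our construction also retains, up to a constant, the CV bound on segments of a multi-objective pps sample with size parameter $s/h$.

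The critical size can be evaluated by linear algebra. We obtain the following, with $r$ and $z$ fixed and $\ell=\lfloor r/2\rfloor$.

| Objectives | Multi-objective pps | Optimal size |
|---|---|---|
| Positive semidefinite forms in $d$ variables | $O(d/\epsilon^2)$ | $\Theta(\min\{d/\epsilon,\ d^2\})$ |
| Cuts of rank-$r$ hypergraphs on $d$ vertices | $O(d/\epsilon^2)$ | $\Theta(\min\{d/\epsilon^{2-1/\ell},\ d^{2\ell}\})$ |
| $k$ centers, $z$th powers of distances, worst-case metric | $O(k/\epsilon^2)$ | $\Theta(k+k^{\max\{0,1-2/z\}}/\epsilon^2)$ |

Earlier ForEach bounds linear in $1/\epsilon$ for these problems concern graphs. Andoni et al. [1] gave the cut sketches mentioned above and a lower bound of $\Omega(d/\epsilon)$ bits. Jambulapati and Sidford [13] reached $\tilde O(d/\epsilon)$ for Laplacian forms. Chu et al. [6] showed that the sketch can be a reweighted subgraph, and Lau, Wang, and Zhou [16] improved the size using discrepancy methods. These constructions use graph decompositions and lose powers of $\log d$. Ours loses none and applies to all positive semidefinite forms.

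For general forms and for hypergraphs of rank at least four, the best earlier nontrivial sample sizes we know are quadratic in $1/\epsilon$ (see [3, 5]). For clustering, Cohen, Chechik, and Kaplan [8] obtained $O(k/\epsilon^2)$. In the ForAll setting, Brakensiek and Guruswami [4] characterized the size for $0/1$ objectives up to polylogarithmic factors and a factor $\epsilon^{-2}$. We know of no earlier characterization for ForEach.

Our sampler uses known tools. A random walk that preserves linear constraints underlies the cube method of Deville and Tillé [11] and the partial coloring algorithm of Lovett and Meka [17]. Bansal [2] proves concentration for such walks, and Reis and Rothvoss [19] sparsify by repeated partial coloring. Our lower bound uses optimal designs [14], much as ellipsoids are used to estimate hereditary discrepancy up to logarithmic factors [18]. The contributions here are the width criterion, the proof that it is exact up to constants, and the width estimates in the three domains.

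### 1.1 Organization

Section 2 gives two tools for estimating widths. Section 3 presents the sampling scheme and bounds its error by a sum of squared widths over all scales. Section 4 proves a lower bound at a single scale. In Section 5 we apply that lower bound to our own scheme, deduce that widths decay geometrically across scales, and prove Theorem 1.2. Sections 6, 7, and 8 treat quadratic objectives, hypergraph cuts, and metric objectives. Section 9 concludes.

## 2 Widths

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The orthogonal projection onto a subspace $V$ is $P_V$.

Let $\omega(s)$ be the supremum of $\mathrm{wd}(m)$ over data sets with more than $s$ keys, or $0$ if there are none. Then $\omega$ is non-increasing, $\omega\le1$, and
$$\kappa(F,\epsilon)\le s\iff\omega(s)\le\epsilon .$$

**Lemma 2.1.** Let $M$ be a matrix with $N$ rows, each of norm at most $\rho$, and let $0<\alpha<1$. There is a subspace $E$ of dimension at most $\alpha N$ such that $\mathrm{dist}(Mu,E)\le\rho|u|/\sqrt\alpha$ for all $u$.

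*Proof.* Take the span of the top $\lfloor\alpha N\rfloor$ left singular vectors. The squared singular values sum to at most $N\rho^2$, so the square of the next one is at most $N\rho^2/(\lfloor\alpha N\rfloor+1)\le\rho^2/\alpha$. ∎

**Lemma 2.2.** Let $m$ have $n$ keys. If a random $f\in F$ satisfies $\mathsf E\langle a,p(f;m)\rangle^2\ge\beta|a|^2$ for all $a$, then $\mathrm{wd}(m)^2\ge\beta n/2$.

*Proof.* Given $E$ of dimension at most $n/2$, sum the hypothesis over an orthonormal basis of $E^\perp$. ∎

## 3 Balanced multi-objective samples

We shrink the data set in rounds. Each round perturbs the weights in directions orthogonal to a subspace that approximates all base pps vectors, until a constant fraction of the weights reach zero.

### 3.1 One round

Set $K=1024$.

**Lemma 3.1.** Let $V\subseteq\mathbb R^n$ be a subspace of dimension at least $n/4$ that is orthogonal to the all-ones vector. There is a random $y\in V\cap[-1,15]^n$ with $\mathsf E[y]=0$ that always has at least $n/16$ coordinates equal to $-1$ and satisfies
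$$\mathsf E\,e^{\langle a,y\rangle}\le e^{K|P_Va|^2}\qquad\text{for all }a\in\mathbb R^n. \tag{1}$$
In particular, $\mathsf E\langle a,y\rangle^2\le2K|P_Va|^2$.

*Proof.* Start at $y=0$. Call a coordinate *frozen* when it equals $-1$ or $15$. While fewer than $n/8$ coordinates are frozen, take the following step.

Choose an orthonormal basis of the space of vectors in $V$ that vanish on the frozen coordinates. It has at least $n/8$ elements. Let $\eta>0$ be the largest number, not exceeding $n^{-1/2}$, for which $y\pm\eta u\in[-1,15]^n$ for every basis vector $u$. Move to $y\pm\eta u$, with $u$ and the sign chosen uniformly.

The walk is a bounded martingale. The numbers $1+y_x$ lie in $[0,16]$ and sum to $n$. Hence $|y|^2\le16n$, and at most $n/16$ coordinates equal $15$.

A step increases $|y|^2$ by $\eta^2$ in expectation, so the expected number of steps with $\eta=n^{-1/2}$ is at most $16n^2$. Every other step freezes a new coordinate with probability at least $1/(2n)$. The walk therefore stops after $O(n^2)$ steps in expectation. At that time it has mean zero and at least $n/8-n/16$ coordinates equal to $-1$.

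For (1) we may assume $a\in V$. Put $\beta=32|a|^2/n$. If $\beta>1/2048$, then $\sqrt n<256|a|$, and $\langle a,y\rangle\le4|a|\sqrt n\le K|a|^2$ always holds.

Otherwise, let $\Phi(y)=\langle a,y\rangle-\beta|y|^2$ and $g=a-2\beta y$. Then
$$|g|^2\le2|a|^2+128\beta^2n\le\beta n/8,$$
and so $\eta|g|\le1$. A step changes $\Phi$ by $\pm\eta\langle g,u\rangle-\beta\eta^2$. Since $\cosh t\le1+t^2$ for $|t|\le1$, it multiplies $e^\Phi$ in expectation by at most
$$e^{-\beta\eta^2}\big(1+8\eta^2|g|^2/n\big)\le1 .$$
Thus $\mathsf E\,e^{\Phi(y)}\le1$ at the end, and $\mathsf E\,e^{\langle a,y\rangle}\le e^{16\beta n}=e^{512|a|^2}$.

The variance bound follows by scaling $a$ to zero in (1). ∎

### 3.2 Sampling algorithm

The input is a data set $m$ and an integer $s\ge16$. Let $\pi_x=\sup_fp(f;m)_x$ and $h=\sum_x\pi_x$. Upper bounds on the $\pi_x$ can be used instead, with $h$ their sum.

**Algorithm 1.** Set $\hat m\gets m$. While $\hat m$ has $n>s$ keys:

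1. Find a subspace $E$ that attains $\mathrm{wd}(\hat m)$.
2. Put $c_x=\pi_x\hat m_x/m_x$. Call $x$ *heavy* if $c_x>8h/n$.
3. Let $V$ consist of the vectors that vanish on heavy keys and are orthogonal to $E$, to $c$, and to the all-ones vector.
4. Draw $y$ from Lemma 3.1. Set $\hat m_x\gets\hat m_x(1+y_x)$ and discard keys of weight zero.

The subspace in step 1 exists by compactness. Since $y\perp c$, we have $\sum_xc_x=h$ in every round, so fewer than $n/8$ keys are heavy. Therefore $\dim V\ge n-n/2-n/8-2\ge n/4$, as the lemma requires.

### 3.3 Estimation quality

Define
$$S(s)=\sum_{j\ge0}\omega(2^js)^2 .$$

**Theorem 3.2.** Algorithm 1 returns $\hat m\ge0$ with at most $s$ keys and $\mathsf E[\hat m]=m$. Let $\sigma^2=22K\,S(s)$. For each $f\in F$ with $\mathsf{sum}(f;m)>0$:

1. The squared CV of $\mathsf{sum}(f;\hat m)$ is at most $e^{\sigma^2}-1$.
2. For $0<\delta\le1$, the relative error exceeds $\delta$ with probability at most $2e^{-\delta^2/(8\sigma^2)}$.
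3. If a segment $H$ contributes a fraction $q>0$ of $\mathsf{sum}(f;m)$, then $\sum_{x\in H}\hat m_xf_x$ has squared CV $O(h/(qs))$.

If $\mathsf{sum}(f;m)=0$, the estimate is exactly zero.

*Proof.* Let $m^t$ be the weights after $t$ rounds. They form a nonnegative martingale. Each round multiplies the number of keys by at most $15/16$, so the number of rounds is bounded and the output is unbiased. Since $(15/16)^{11}<1/2$, at most $11$ rounds begin with $n\in(2^js,2^{j+1}s]$, for each $j$.

Let $Y_t=\mathsf{sum}(f;m^t)/\mathsf{sum}(f;m)$ and $\sigma_t^2=2K\,\mathrm{wd}(m^t)^2$. The sum of $\sigma_t^2$ over the rounds is always at most $\sigma^2$. We have
$$Y_{t+1}=Y_t(1+\xi_t),\qquad\xi_t=\langle y,p(f;m^t)\rangle .$$
Since $V\perp E$, we have $|P_V\,p(f;m^t)|\le\mathrm{wd}(m^t)$. Conditioned on the past, Lemma 3.1 gives
$$\mathsf E\,\xi_t=0,\qquad\mathsf E\,\xi_t^2\le\sigma_t^2,\qquad\mathsf E\,e^{\lambda\xi_t}\le e^{\lambda^2\sigma_t^2/2}.$$

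*Part 1.* The process $Y_t^2\exp(-\sum_{i<t}\sigma_i^2)$ is a supermartingale. So the final $Y$ has $\mathsf E\,Y^2\le e^{\sigma^2}$.

*Part 2.* Stop the process the first time $Y_t>2$, and let $Y'$ be the final value of the stopped process. If $|Y-1|>\delta$, then $|Y'-1|>\delta$. Before stopping, each increment is $\xi_t$ times a factor of at most $2$, so $\mathsf E\,e^{\lambda(Y'-1)}\le e^{2\lambda^2\sigma^2}$. Apply Markov's inequality with $\lambda=\pm\delta/(4\sigma^2)$.

*Part 3.* Put $a_x=m^t_xf_x/\mathsf{sum}(f;m)$ for $x\in H$, and $Z_t=\sum_{x\in H}a_x$. Then $Z_t$ is a nonnegative martingale with mean $q$, and $a_x\le c_x$. Heavy keys do not move, so a round with $n$ keys has conditional variance at most
$$2K\sum_{x\in H,\ x\text{ not heavy}}a_x^2\ \le\ 16K\,\frac hn\,Z_t .$$
For each $j$, each of the at most $11$ rounds with $n\in(2^js,2^{j+1}s]$ begins at a stopping time. By optional stopping, each contributes at most $16Khq/(2^js)$ to the variance. Summing gives variance $O(hq/s)$. ∎

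## 4 Lower bound on summary size

We first show that large width is witnessed by a short list of objectives with many large singular values.

**Lemma 4.1.** Let $m^0$ have $n$ keys and $\mathrm{wd}(m^0)>\gamma>0$. Put $J=\lceil n/64\rceil$. There is a $J\times n$ matrix $A$, whose rows are nonzero base pps vectors of $m^0$, such that at most $J/4$ eigenvalues of $AA^\top$ are below $\gamma^2/8$.

*Proof.* The base pps vectors form a bounded set. A sufficiently fine finite net $\mathcal P$ of this set still has width greater than $\gamma$. Choose a probability distribution $\lambda$ on $\mathcal P$ that maximizes $\log\det M$, where
$$M=I+\frac n{\gamma^2}\sum_{p\in\mathcal P}\lambda_p\,pp^\top .$$
Put $\tau_p=p^\top M^{-1}p/\gamma^2$ and $\tau=\sum_p\lambda_p\tau_p$. The partial derivative of $\log\det M$ in $\lambda_p$ is $n\tau_p$. By optimality, $\tau_p\le\tau$ for all $p$, with equality on the support of $\lambda$. Also $n\tau=\mathrm{tr}(I-M^{-1})$.

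Suppose $\tau\le1/4$. Then at most $n/2$ eigenvalues of $M$ exceed $2$. Every $p\in\mathcal P$ has squared distance at most $2p^\top M^{-1}p\le\gamma^2/2$ from the span of their eigenvectors. This contradicts the width of $\mathcal P$, so $\tau>1/4$.

For $p$ in the support of $\lambda$, the vector $u_p=M^{-1/2}p/(\gamma\sqrt\tau)$ has norm one, and
$$\sum_p\lambda_pu_pu_p^\top=\frac{I-M^{-1}}{n\tau}\preceq\frac4nI .$$
Draw the rows of $A$ independently from $\lambda$, and let $G$ be the Gram matrix of the corresponding vectors $u_p$. Then
$$\mathsf E\,|G-I|^2\le4J(J-1)/n\le J/16 .$$
Fix an outcome with $|G-I|^2\le J/16$. At most $J/4$ eigenvalues of $G$ are below $1/2$. Finally, $M\succeq I$ gives $AA^\top\succeq\gamma^2\tau G\succeq\gamma^2G/4$. ∎

**Theorem 4.2.** There is an absolute constant $C_0$ with the following property. Let $b\ge1$ and let $m^0$ have $n\ge512b$ keys. If a scheme of size $b$ has error $\epsilon$ on all $m$ with $m^0\le m\le2m^0$, then $\mathrm{wd}(m^0)\le C_0\epsilon$.

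*Proof.* Take $0<\gamma<\mathrm{wd}(m^0)$. Let $A$ be given by Lemma 4.1, with rows coming from objectives $f_1,\dots,f_J$. Draw $\xi$ uniformly from $[1,2]^n$ and set $m_x=m^0_x\xi_x$. Then
$$\frac{\mathsf{sum}(f_i;m)}{\mathsf{sum}(f_i;m^0)}=(A\xi)_i\in[1,2].$$
Normalize the answers of the scheme in the same way. Call answer $i$ *good* if it is within $2\epsilon$ of $(A\xi)_i$. By Markov's inequality, at least half of the answers are good with probability at least $1/3$. Fix all randomness of the scheme so that this remains true over $\xi$.

The vector of answers now lies in a fixed union of at most $2^n$ affine subspaces of $\mathbb R^J$, each of dimension at most $b$. For a sample there is one subspace for each possible support. For a bit string there is one point for each possible string.

Fix one such subspace $a+U$ and a set $I$ of at least $J/2$ indices. A subscript $I$ denotes restriction to these indices. By interlacing, $A_I$ has at least $J/4$ singular values that are at least $\gamma/3$. Intersect the span of their left singular vectors with $(U_I)^\perp$, and call the result $Y$. Its dimension $t$ satisfies
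$$t\ge J/4-b\ge J/8\ge n/512 .$$
If the answers lie in $a+U$ and are good on $I$, then
$$|P_Y(A_I\xi-a_I)|\le2\epsilon\sqrt J .$$
The map $P_YA_I$ has $t$ nonzero singular values, all at least $\gamma/3$. So the projection of $\xi$ onto its row space lies in a fixed ball of radius $6\epsilon\sqrt J/\gamma\le17(\epsilon/\gamma)\sqrt t$.

The density of $\xi$ is at most $3^n$ times the density of a Gaussian with identity covariance centered at $(3/2,\dots,3/2)$. A ball of radius $\eta\sqrt t$ in $\mathbb R^t$ has volume at most $(\sqrt{2\pi e}\,\eta)^t$, and hence Gaussian measure at most $(\sqrt e\,\eta)^t$. Our event therefore has probability at most $3^n(29\epsilon/\gamma)^t$.

If $29\epsilon/\gamma\le1$, a union bound over the subspaces and the sets $I$ gives
$$\tfrac13\le12^n(29\epsilon/\gamma)^{n/512}.$$
In either case $\gamma\le C_0\epsilon$ for an absolute constant $C_0$. Let $\gamma$ tend to $\mathrm{wd}(m^0)$. ∎

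## 5 The optimal sample size

The upper bound involves all scales above $s$, while the lower bound involves only one. This could leave a logarithmic gap. We close it by averaging independent samples, which reduces the error, and applying the lower bound to the average.

**Lemma 5.1.** There are absolute constants $\epsilon_1>0$ and $C_1$ such that, if $s\ge16$ and $\omega(s)\le\epsilon_1$, then
$$\omega(2^js)^2\le C_12^{-j}\omega(s)^2\qquad\text{for all }j\ge0 .$$

*Proof.* The function $\omega$ is the supremum of its analogues for finite subsets of $\mathcal X$. We may therefore assume that $\mathcal X$ is finite. Then $S$ is finite and vanishes for large arguments.

Assume first that
$$22K\,S(s)\le1. \tag{2}$$
By Theorem 3.2, Algorithm 1 has squared CV at most $44K\,S(s)$. The average of $2^i$ independent outputs has at most $2^is$ keys. By Chebyshev's inequality, it has error $O(\sqrt{2^{-i}S(s)})$ on every data set. Theorem 4.2 gives an absolute constant $C_2$ with
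$$\omega(2^{i+9}s)^2\le C_22^{-i}S(s)\qquad(i\ge0). \tag{3}$$
Summing a tail of (3) gives $S(2^Ls)\le S(s)/2$ for an absolute integer $L$. Since $S(s)\le L\,\omega(s)^2+S(2^Ls)$, we obtain
$$S(s)\le2L\,\omega(s)^2. \tag{4}$$

We now remove assumption (2). Define $\epsilon_1$ by $22K(2L+1)\epsilon_1^2=1$. We show that (2) and (4) hold whenever $s\ge16$ and $\omega(s)\le\epsilon_1$, by downward induction on $s$. Both hold when $s\ge|\mathcal X|$. If (4) holds at $2s$, then
$$S(s)=\omega(s)^2+S(2s)\le(2L+1)\,\omega(s)^2 .$$
This implies (2) at $s$, and hence (4) at $s$.

For $j\ge9$ the lemma follows from (3) and (4). For $j<9$ it follows from monotonicity, with $C_1\ge512$. ∎

*Proof of Theorem 1.2.* Take $\epsilon_0=\min\{1/2,\ \epsilon_1,\ \epsilon_1/C_0\}$.

(a) Let $s_0=\max\{\kappa,16\}$, so that $\omega(s_0)\le\epsilon$. Lemma 5.1 gives $S(2^js_0)\le2C_12^{-j}\epsilon^2$. For a suitable absolute $j$, Theorem 3.2 applies at $s=2^js_0$ with $\sigma^2\le\epsilon^2/8$. This yields both the CV bound and the tail bound.

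(b) Suppose that a scheme of size $b$ exists for every $m^0$. Theorem 4.2 gives $\omega(512b)\le C_0\epsilon\le\epsilon_1$. By Lemma 5.1, $\omega(2^j\cdot512b)\le\epsilon$ for an absolute $j$. Hence $\kappa\le Cb$. ∎

**Side note:** A sample is itself a short bit string when the universe is small. Suppose $|\mathcal X|=N$ and the input weights lie in $[1,U]$. Dropping the keys with $\hat m_x<\epsilon m_x$ changes each estimate by at most $\epsilon\,\mathsf{sum}(f;m)$. The remaining weights lie in $[\epsilon,N^{O(1)}U]$ and can be rounded to powers of $1+\epsilon$. Each key then takes $O(\log(N/\epsilon)+\log\log(4U))$ bits.

## 6 Quadratic objectives

Here each key $x$ is a positive semidefinite $d\times d$ matrix $A_x$, and each $v\in\mathbb R^d$ defines the objective $f_x=v^\top A_xv$. Least squares losses and graph Laplacians are special cases.

**Theorem 6.1.** For this family, $\kappa(F,\epsilon)\le8d/\epsilon$. For $d\ge2$ and $\epsilon\le1/2$, we have $\kappa(F,\epsilon)=\Theta(\min\{d/\epsilon,d^2\})$.

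*Proof.* Consider a data set with $n$ keys. Let $\Sigma=\sum_xm_xA_x$ and $B_x=m_x\Sigma^{-1/2}A_x\Sigma^{-1/2}$, with inverses taken on the range of $\Sigma$. Then $\sum_x\mathrm{tr}B_x\le d$. Every nonzero base pps vector has the form
$$p_x=\langle B_x,uu^\top\rangle,\qquad u=\Sigma^{1/2}v/|\Sigma^{1/2}v| .$$
Fewer than $n/4$ keys have $\mathrm{tr}B_x>4d/n$. Put their coordinate vectors into $E$.

The other keys satisfy $|B_x|\le\mathrm{tr}B_x\le4d/n$. Apply Lemma 2.1, with $\alpha=1/4$, to the matrix whose rows are these $B_x$, and add the resulting subspace to $E$. Since $|uu^\top|=1$, we get $\mathrm{wd}(m)\le8d/n$.

All base pps vectors lie in a space of dimension at most $d^2$, so the width is zero when $n\ge2d^2$. The lower bound holds already for graph cuts and is the case $r=2$ of Theorem 7.1. ∎

**Corollary 6.2.** Let $0<\epsilon,\eta\le1/2$. Every weighted graph on $d$ vertices, with Laplacian $L$, has a random reweighted subgraph with $O(d\sqrt{\log(1/\eta)}/\epsilon)$ edges whose Laplacian $\hat L$ satisfies, for each $v$,
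$$\Pr\big[\,|v^\top\hat Lv-v^\top Lv|>\epsilon\,v^\top Lv\,\big]\le\eta .$$
The same holds for any sum of positive semidefinite $d\times d$ matrices.

*Proof.* The bound $\mathrm{wd}(m)\le8d/n$ gives $S(s)=O(d^2/s^2)$. Apply part 2 of Theorem 3.2. ∎

**Computation:** Algorithm 1 can use the subspace constructed above in place of an optimal one, together with the bounds $\pi_x=\mathrm{tr}B_x$ for the input. It then takes polynomially many real arithmetic operations in expectation, counting singular value decompositions as such.

**Side note:** Sketching general positive semidefinite forms can require $\Omega(d/\epsilon^2)$ bits [1]. This is consistent with Theorem 6.1, because a general key takes many bits to store.

## 7 Hypergraph cuts

The keys are now the hyperedges of size at most $r$ on $d$ vertices. Each $v\in\{0,1\}^d$ defines an objective $\mathrm{cut}_e(v)$, which is $1$ if $v$ is nonconstant on $e$ and $0$ otherwise. Constants in this section depend on $r$.

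**Theorem 7.1.** Let $d\ge r\ge2$, $\ell=\lfloor r/2\rfloor$, and $\epsilon\le1/2$. Then
$$\kappa(F,\epsilon)=\Theta\big(\min\{d/\epsilon^{2-1/\ell},\ d^{2\ell}\}\big).$$

The exponent of $1/\epsilon$ is thus $1$ for ranks two and three, $3/2$ for ranks four and five, and $5/3$ for ranks six and seven.

*Proof of the upper bound.* Fix a root $o$ in each hyperedge $e$. For $u\in e\setminus\{o\}$, write $\Delta_u=v_u-v_o=\langle b_{e,u},v\rangle$. When $v_o=0$,
$$\mathrm{cut}_e(v)=\sum_{\emptyset\ne T\subseteq e\setminus\{o\}}(-1)^{|T|+1}\prod_{u\in T}\Delta_u .$$
In each monomial of odd degree, repeat one variable. The identity still holds when $v_o=0$, because then $\Delta_u\in\{0,1\}$. Both sides are now invariant under complementing $v$, so it holds for all $v$. We obtain
$$\mathrm{cut}_e=\sum_{j=1}^{\ell}Q_{e,j},$$
where $Q_{e,j}$ is a signed sum of at most $2^r$ monomials of degree $2j$ in the $\Delta_u$. Note that $|Q_{e,j}|\le2^r\mathrm{cut}_e$. Also, all base pps vectors lie in a space of dimension at most $(d+1)^{2\ell}$, which proves $\kappa=O(d^{2\ell})$.

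Consider a data set with $n$ hyperedges and put $\tau=4d/n$. We may assume $\tau\le1$. Define
$$L=\sum_em_e\sum_ub_{e,u}b_{e,u}^\top,\qquad R_e=\sum_u|L^{-1/2}b_{e,u}|^2,$$
with the inverse taken on the range of $L$. Since $\sum_em_eR_e\le d$, fewer than $n/4$ hyperedges have $m_eR_e>\tau$. Put their coordinate vectors into $E$ and consider only the others.

Let $v$ have cut value $\Gamma>0$ and put $w=L^{1/2}v$. Then $|w|^2\le r\Gamma$. The base pps vector is $\sum_jp^{(j)}$, where
$$p^{(j)}_e=\frac{m_eQ_{e,j}(v)}{\Gamma}=\Big\langle T_{e,j},\ \frac{w^{\otimes2j}}{\Gamma}\Big\rangle .$$
The tensors $T_{e,j}$ do not depend on $v$, and
$$|T_{e,j}|\le2^rm_eR_e^j\le2^r\tau^jm_e^{1-j},\qquad|w^{\otimes2j}|/\Gamma=O(\Gamma^{j-1}).$$

We apply Lemma 2.1 with $\alpha=1/(4\ell)$ to matrices whose rows are these tensors. For $j=1$ we use one matrix for all remaining hyperedges. For each $j\ge2$ we use one matrix for each weight class $2^{i-1}<m_e\le2^i$. Add all resulting subspaces to $E$. Their dimensions total at most $n/4$, and $E$ does not depend on $v$.

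The vector $p^{(1)}$ is within $O(\tau)$ of $E$. For $j\ge2$, put $\theta=\tau^{2j/(2j-1)}$ and split the weight classes in two.

- On a class with $2^i>\theta\Gamma$, Lemma 2.1 leaves an error of $O(\tau^j(\Gamma/2^i)^{j-1})$. These bounds form a geometric series with sum $O(\tau^j\theta^{1-j})=O(\sqrt\theta)$.
- On the other classes, approximate $p^{(j)}$ by zero. The squared error is at most $4^r\theta\sum_em_e\mathrm{cut}_e(v)/\Gamma\le4^r\theta$.

So $p^{(j)}$ is within $O(\tau^{j/(2j-1)})$ of $E$ for every $j$. The largest bound occurs at $j=\ell$, and
$$\mathrm{wd}(m)=O\big((d/n)^{\ell/(2\ell-1)}\big).$$
Width greater than $\epsilon$ therefore forces $n=O(d/\epsilon^{2-1/\ell})$. ∎

*Proof of the lower bound.* Let $B=\min\{d,\lfloor c\,\epsilon^{-1/\ell}\rfloor\}$ for a small constant $c$, and suppose first that $B\ge2\ell$. Take $t=\lfloor d/B\rfloor$ disjoint blocks of $B$ vertices. In each block include all $n_0=\binom B{2\ell}$ hyperedges of size $2\ell$, with unit weights. The total is $n=tn_0=\Omega(dB^{2\ell-1})$.

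Choose a block uniformly. Choose $v$ uniformly on that block and set it to zero elsewhere. With $\chi_T=\prod_{u\in T}(-1)^{v_u}$,
$$\mathrm{cut}_e=1-2^{1-2\ell}\sum_{T\subseteq e,\ |T|\text{ even}}\chi_T .$$
For $e$ in the chosen block, the Fourier coefficient of $\sum_{e'}a_{e'}\mathrm{cut}_{e'}$ at $\chi_e$ is $-2^{1-2\ell}a_e$. The cut value is at most $n_0$, so Parseval's identity gives
$$\mathsf E\langle a,p\rangle^2\ge\frac{4^{1-2\ell}|a|^2}{tn_0^2}.$$
By Lemma 2.2, the squared width is at least $4^{1-2\ell}/(2n_0)$. This exceeds $\epsilon^2$ when $c$ is small.

If $B<2\ell$, then $\epsilon=\Omega(1)$ and it suffices to show $\kappa=\Omega(d)$. For a matching with $\lfloor d/2\rfloor$ edges, every coordinate vector is a base pps vector. Its width is at least $1/\sqrt2$ by Lemma 2.2. ∎

These data sets have unit weights. By Theorem 4.2, the corresponding lower bound on bits holds already for weights in $[1,2]$.

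## 8 Metric objectives

The keys are points of a metric space. Each nonempty set $Q$ of at most $k$ centers defines the objective $f_x=\mathrm{dist}(x,Q)^z$, where $z\ge1$. We write $\mathrm{cost}(Q)$ for its sum. Constants in this section depend on $z$.

**Theorem 8.1.** For $\epsilon\le1/2$ and every metric space,
$$\kappa(F,\epsilon)=O\big(k+k^{\max\{0,1-2/z\}}/\epsilon^2\big).$$
For every $k$ and $\epsilon\le1/2$, some metric space attains this bound up to a constant.

The upper bound subtracts from the cost of each point the cost of its cluster center. This device comes from the analysis of ForAll coresets [10, 12].

*Proof.* Consider a data set with $n\ge4k$ points. Choose a set $A$ of at most $k$ centers whose cost is at most twice the infimum, and cluster the points by their nearest center $a_x\in A$. Put
$$r_x=\mathrm{dist}(x,a_x),\qquad c_x=m_xr_x^z/\mathrm{cost}(A),$$
with $c_x=0$ if $\mathrm{cost}(A)=0$. Let $E$ be spanned by:

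- the restrictions of $m$ to the clusters;
- the coordinate vectors of points with $c_x>8/n$;
- the coordinate vectors of points that carry more than a fraction $8k/n$ of the weight of their cluster.

Its dimension is at most $k+n/8+n/8\le n/2$. Call a point *light* if it belongs to neither of the last two groups.

For a query $Q$ of positive cost, put $D_x=\mathrm{dist}(a_x,Q)$ and $g_x=m_xD_x^z/\mathrm{cost}(Q)$. On each cluster $g$ is proportional to $m$, so $g\in E$. From $D_x\le r_x+\mathrm{dist}(x,Q)$ we get $\sum_xg_x=O(1)$. Hence $g_x=O(k/n)$ on light points.

By the triangle inequality, $|\mathrm{dist}(x,Q)^z-D_x^z|=O(r_x^z+r_xD_x^{z-1})$. Therefore the base pps vector $p$ of $Q$ satisfies
$$\mathrm{dist}(p,E)^2=O\Big(\sum_{x\text{ light}}\big(c_x^2+c_x^{2/z}g_x^{2-2/z}\big)\Big).$$
The terms $c_x^2$ sum to at most $8/n$. For $z\le2$, Hölder's inequality bounds the sum of the other terms by
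$$\frac8n\sum_xc_x^{2/z-1}g_x^{2-2/z}=O(1/n).$$
For $z\ge2$, that sum is at most
$$(8/n)^{2/z}\,O(k/n)^{1-2/z}\sum_xg_x=O(k^{1-2/z}/n).$$
This proves the upper bound.

For the lower bound $\Omega(k)$, take $k+1$ distinct points. Using all but one of them as centers produces each coordinate vector, so the width is at least $1/\sqrt2$.

For the other term, let $t=k$ if $z>2$ and $t=1$ otherwise, and put $D=t^{1/z}$. Take $t$ far-apart stars. Each has a hub joined by unit edges to $n_0$ data points of weight one, so $n=tn_0$. For each star and each $\zeta\in\{0,1\}^{n_0}$, add a candidate center joined to each data point $x$ of that star by an edge of length $D+\zeta_x$. These edges are shortest paths in the resulting graph metric.

Choose a star and $\zeta$ uniformly. Let $Q$ consist of the corresponding candidate center and the other $t-1$ hubs. Then $\mathrm{cost}(Q)=O(n)$. Given the star, the costs of its points are independent, each with variance at least $D^{2z-2}/4$. Hence
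$$\mathsf E\langle a,p\rangle^2=\Omega\Big(\frac{D^{2z-2}}{tn^2}\,|a|^2\Big).$$
By Lemma 2.2, the squared width is $\Omega(t^{1-2/z}/n)$. If $t^{1-2/z}/\epsilon^2$ exceeds a large constant times $t$, we can choose $n_0$ so that $n=\Omega(t^{1-2/z}/\epsilon^2)$ and the width exceeds $\epsilon$. Otherwise the bound $\Omega(k)$ suffices. ∎

## 9 Conclusion

The overhead measures the upper envelope of the base pps vectors, and it governs estimates over arbitrary segments. For sums over the whole data set, the optimal sample size is governed instead by how well those vectors are approximated by a subspace. One sample meets both guarantees, and no sketch can use asymptotically fewer bits than that sample has keys.

Our characterization is a worst case over all importance weights. Some families compress only when the weights are restricted. An example is the family of monotone statistics with unit importance weights studied in [7]. Algorithm 1 still applies there, but we have no matching characterization for restricted weights.

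We have also not optimized constants or running time. In particular, we leave open whether the $O(d/\epsilon)$-edge sketch of Corollary 6.2 can be drawn in near-linear time.
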